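\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}

\title{Hamilton--Jacobi--Bellman Methods for Nearest Neighbor Classification\\ of Gaussian Data in Arbitrary Norms}
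\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the $k$-nearest neighbor classifier is consistent for Gaussian inputs in a separable Banach space, with no structural assumption on the norm. The criterion involves the mean doubling dimension $\dim_\mu(r)$ of the input law at scale $r$. If $\dim_\mu(r/2)-\dim_\mu(r)$ is bounded, the classifier is consistent for every conditional law of the labels. If it is unbounded, and the small ball function grows at most quasi-polynomially, then for a generic noiseless labeling the error probability has upper limit one, for every nondecreasing sequence $k_n=o(n)$. Both statements extend to input laws with a positive continuous density with respect to the Gaussian measure.

The published results on this question concern Hilbert norms, which can be diagonalized together with the covariance. We replace diagonalization by a PDE. The negative logarithm of the mass of a ball solves a Hamilton--Jacobi--Bellman equation that is the same for all norms. Its mean Hessian acts as a smoothed Galerkin projection, and consistency is decided by how far it is from a true projection. We prove dimension-free Hessian estimates for cylindrical approximations of the norm and then pass to the limit.
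\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Model problem}
\paragraph{Classification on Banach spaces.}
Let $(E,\|\cdot\|)$ be an infinite-dimensional separable Banach space, with closed balls $B(x,r)$. Let $\mu$ be a centered Gaussian measure on $E$ with full support.\footnote{Centering and full support are normalizations: translate $\mu$ and replace $E$ by the support.} We observe $n$ independent inputs with law $\mu$. An input $x$ carries the label $1$ with probability $\eta(x)$, and the label $0$ otherwise. The $k$-nearest neighbor ($k$-NN) rule labels a new input $X\sim\mu$ by a majority vote among the $k=k_n$ closest observations, with voting ties broken arbitrarily. Let $\err_n$ be its probability of error, averaged over the sample.

We say that $k$-NN is \emph{consistent for $\mu$} if
\[
\err_n\longrightarrow \E\min\{\eta(X),1-\eta(X)\}
\]
for every Borel $\eta:E\to[0,1]$ and every sequence with $k_n\to\infty$ and $k_n/n\to0$. The problem is to decide for which Gaussian measures and which norms this holds.

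\paragraph{Dimension at a given scale.}
Define the small ball function and the mean doubling dimension by
\[
\phi(r)=-\log\mu(B(0,r)),\qquad
\dim_\mu(r)=\E\log_2\frac{\mu(B(X,2r))}{\mu(B(X,r))}.
\]
We will see that $\dim_\mu(r)$ is finite and increases to infinity as $r\downarrow0$. Our criterion asks that halving the radius reveal only boundedly many new dimensions:
\begin{equation}\label{eq:D}
\sup_{0<r\le1}\big[\dim_\mu(r/2)-\dim_\mu(r)\big]<\infty.\tag{D}
\end{equation}

\paragraph{Contributions.}
\begin{enumerate}
\item Condition \eqref{eq:D} implies that $k$-NN is consistent, for every Gaussian measure and every norm (Theorem \ref{th:positive}).
\item If $\phi$ grows at most quasi-polynomially in $1/r$, then \eqref{eq:D} is also necessary. When it fails, $\limsup_n\err_n=1$ for a generic noiseless labeling (Theorem \ref{th:negative}).
\item Under the same growth condition, consistency forces $\phi(r)=O(\log^2(1/r))$, and this order is attained (Theorem \ref{th:negative} and Section \ref{sec:c0}).
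\item These results follow from Hessian estimates for a Hamilton--Jacobi--Bellman (HJB) equation, with constants that depend neither on the dimension nor on the norm (Theorem \ref{th:hessian}).
\end{enumerate}
The growth condition is used only for necessity. We do not know whether it can be removed.

\subsection{Motivation and examples}
Gaussian processes, and measures with a density with respect to them, are standard input models in functional data analysis and operator learning. The user chooses the distance, which is often an $L^1$, uniform or H\"older norm. The following examples are verified in Section \ref{sec:examples}.

\begin{example}[Rough inputs]\label{ex:rough}
For fractional Brownian motion on $[0,1]$ with Hurst index $h$, the $k$-NN rule is inconsistent in every norm satisfying $c\|x\|_{L^1}\le\|x\|\le C\|x\|_{C^\beta}$ for some $0<\beta<h$. It is also inconsistent in the uniform norm for the scalar diffusion $dX_s=b(X_s)\,ds+dW_s$, $X_0=0$, with $b\in C^1_b(\R)$.
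\end{example}

\begin{example}[Analytic inputs]\label{ex:smooth}
Consider the Gaussian field on the torus $\mathbb T^{\mathsf d}$ with the periodic squared-exponential covariance $\exp(\kappa\sum_{l}\cos(s_l-s_l'))$, where $\kappa>0$. In each $L^p$ norm, $1\le p\le\infty$, the $k$-NN rule is consistent if and only if $\mathsf d=1$.
\end{example}

\subsection{Literature review}
\paragraph{Consistency in metric spaces.}
Stone \cite{stone} proved that $k$-NN is consistent for every input law on $\R^d$. C\'erou and Guyader \cite{cg} showed that this fails in infinite dimensions and gave a sufficient condition, the Lebesgue differentiation property of $\eta$. Pestov \cite{pestov} completed the description of the complete separable metric spaces in which $k$-NN is consistent for \emph{all} input laws. This does not decide the question for a given law. He also showed that differentiation in measure, at deterministic radii, does not suffice for consistency. The dependence of the $k$-NN radius on the query point therefore has to be handled directly. See \cite{gpww} for recent results on regression. Other rules are consistent in much greater generality \cite{bbw,hksw}.

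\paragraph{Gaussian measures on Hilbert spaces.}
Preiss \cite{preiss} found a Gaussian measure for which the density theorem fails, and Preiss, Riss and Ti\v ser \cite{prt} made the failure uniform. Ti\v ser \cite{tiser} proved differentiation when the covariance eigenvalues decay very fast, which gives consistency by \cite{cg}. The closest recent work is the preprint \cite{leb}. It studies differentiation on Hilbert spaces through the number of eigenvalues in a dyadic interval. When these numbers are unbounded, it constructs sets of small measure that nearly fill arbitrarily small balls. Our quadratic test in Section \ref{sec:negative} is a coordinate-free counterpart of such constructions on blocks of comparable eigenvalues. All of these results use the Hilbert norm.

\paragraph{Small balls and hubs.}
Randomly centered small balls were studied by Dereich and Lifshits \cite{dl}, and comparisons like \eqref{eq:compare} below are known in that literature. The convexity of $t\mapsto\phi(e^{-t})$ is the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{cfm}. We prove a version for random centers with an exact remainder, and we use their improved Poincar\'e inequality. The tendency of a few points to be the neighbors of most queries is called hubness \cite{hubs}.

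\paragraph{HJB equations in infinite dimensions.}
Our approach is related to the work of Cohen, de Feo, Hebner and Sirignano \cite{source} on neural approximation of HJB equations on Hilbert spaces. They observe that Galerkin projections, and with them the Hessians of cylindrical approximations, converge strongly but in general not in operator norm. They then pass to the limit through quantities that are insensitive to this defect. Our mean Hessians show the same defect, but we do not use their theorems.

\subsection{Our contributions}
\subsubsection{Our goals}
A general norm has no eigenvalues, and conditioning on a ball couples all the coordinates. We need an operator that records which directions a ball resolves, and a way to follow that operator as the radius shrinks.

\subsubsection{Our results}
Section \ref{sec:framework} reduces consistency to a property of the law of a neighbor.

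\paragraph{Hessian estimates (Section \ref{sec:hessian}).}
In standard Gaussian coordinates, $v_t(x)=-\log\mu(B(x,e^{-t}))$ solves an HJB equation. The operator we need is the mean Hessian $M_t=\E\nabla^2v_t(X)$. The covariance of a neighbor falls short of the input covariance by a matrix comparable to $M_t-M_t^2$. The equation ties this defect to the growth of $\dim_\mu$.

\paragraph{Nearest neighbors can learn under \eqref{eq:D} (Section \ref{sec:positive}).}
Under \eqref{eq:D}, $M_t$ stays within bounded trace distance of a projection $P$. Then $v_t(x)$ is close to $\frac12|Px|^2$ plus a function of $t$, and this controls the random radius.

\paragraph{Nearest neighbors fail without \eqref{eq:D} (Section \ref{sec:negative}).}
If $M_t-M_t^2$ is large in Hilbert--Schmidt norm, a quadratic statistic separates neighbors from typical inputs. We show that the absence of such a separation forces \eqref{eq:D}.

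\section{The analytic framework}\label{sec:framework}
Notation and the standard inequalities (F1)--(F6) are collected in the appendix. The following growth condition is assumed only in Theorem \ref{th:negative}.

\begin{assumption}\label{ass:growth}
There is $\alpha\ge1$ such that $\phi(r)\le\exp(\log^\alpha(1/r))$ for all small $r$.
\end{assumption}
It holds whenever $\phi(r)$ is bounded by a power of $1/r$.

\subsection{The law of a neighbor}
For each $x$, the function $r\mapsto\mu(B(x,r))$ is positive and log-concave by (F1), hence continuous on $(0,\infty)$. Thus spheres, like points, are $\mu$-null.

Call a probability measure $\lambda=f\mu$ \emph{admissible} if $f$ is positive and continuous. In particular $\mu$ is admissible. Set $\omega_\lambda(x,y)=\lambda(B(x,\|x-y\|))$. For fixed $x$ and $y\sim\lambda$, this variable is uniform on $[0,1]$. For $u>0$ define the probability measure
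\[
\bar\pi^\lambda_u(dx,dy)=e^u\,\mathbf 1\{\omega_\lambda(x,y)\le e^{-u}\}\,\lambda(dx)\lambda(dy),
\]
and let $\bar\nu^\lambda_u$ be its second marginal. Under $\bar\pi_u^\lambda$ we have $X\sim\lambda$, and $Y$ is drawn from the ball of mass $e^{-u}$ around $X$. We omit $\lambda$ when the measure is clear.

\begin{definition}
An admissible $\lambda$ is \emph{stable} if for every $\eps>0$ there are $C_\eps,u_\eps$ such that
\[
\bar\nu^\lambda_u(H)\le C_\eps\lambda(H)+\eps\qquad\text{for all }u\ge u_\eps\text{ and all Borel }H.
\]
It \emph{has hubs} if $\inf_{u,H}\big[\lambda(H)+\bar\nu^\lambda_u(H^c)\big]=0$.
\end{definition}
Since $\bar\nu^\lambda_u\le e^u\lambda$, in the second case $u\to\infty$ along every minimizing sequence. The Borel sets modulo null sets form a complete metric space under $\lambda(\Gamma\triangle\Gamma')$. A property is \emph{generic} if it holds on a dense $G_\delta$ subset of this space.

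\begin{lemma}\label{lem:reduction}
Let $\lambda$ be admissible.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\lambda$ is stable, then $k$-NN is consistent for $\lambda$.
\item If $\lambda$ has hubs, then a generic $\Gamma$ has the following property: for $\eta=\mathbf 1_\Gamma$ and every nondecreasing sequence $k_n=o(n)$, we have $\limsup_n\err_n=1$.
\item If $\mu$ is stable, so is $\lambda$. If $\mu$ has hubs, so does $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k<n$, and choose $Y$ uniformly among the $k$ nearest neighbors of $X$. Let $e^{-U}$ be the $(k+1)$-st smallest value of $\omega_\lambda(X,X_i)$ over the sample. It is independent of $X$ and has law $\mathrm{Beta}(k+1,n-k)$, so
\begin{equation}\label{eq:beta}
\E e^{-U}=\frac{k+1}{n+1},\qquad \E e^U=\frac nk.
\end{equation}
Given $U$, the pair $(X,Y)$ has law $\bar\pi_U$.

(i) We follow Stone's argument. For continuous $g:E\to[0,1]$, full support gives $\int|g(x)-g(y)|\,d\bar\pi_u\to0$ as $u\to\infty$. By stability,
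\[
\limsup_{u\to\infty}\int|\eta(x)-\eta(y)|\,d\bar\pi_u\le(1+C_\eps)\|\eta-g\|_{L^1(\lambda)}+\eps.
\]
Since $g$ and $\eps$ are arbitrary, the left side is zero. By \eqref{eq:beta}, $U\to\infty$ in probability. The mean label $\eta_n(X)$ of the neighbors therefore satisfies
\[
\E|\eta_n(X)-\eta(X)|\le k^{-1/2}+\E|\eta(Y)-\eta(X)|\to0.
\]
The excess risk is at most twice the left side \cite[Theorem 2.2]{dgl}.

(ii) Let $\mathcal O_j$ be the family of sets $\Gamma$ such that $\bar\pi_u(\mathbf 1_\Gamma(X)=\mathbf 1_\Gamma(Y))<j^{-2}$ for some $u>j$. It is open because $\bar\nu_u\le e^u\lambda$. Finite unions of balls are dense, and such a set $\Gamma_0$ has null boundary. Hence $\bar\pi_u(\mathbf 1_{\Gamma_0}(X)\ne\mathbf 1_{\Gamma_0}(Y))\to0$ as $u\to\infty$. Along a minimizing sequence $(u,H)$, we have $X\notin H$ and $Y\in H$ with probability tending to one. Thus $\Gamma_0\triangle H$ tends to $\Gamma_0$ and eventually lies in $\mathcal O_j$. So $\mathcal O_j$ is dense, and Baire's theorem applies.

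Take $\Gamma\in\bigcap_j\mathcal O_j$. Fix $j$ and a corresponding $u$, and let $n$ be the first index with $k_n/n\le e^{-u}/j$. Since $k_n\ge k_{n-1}$, also $k_n/n\ge e^{-u}/(2j)$. We have $\bar\pi_U\le e^{U-u}\bar\pi_u$ when $U\ge u$, so \eqref{eq:beta} gives
\[
\PP(\mathbf 1_\Gamma(X)=\mathbf 1_\Gamma(Y))\le\PP(U<u)+j^{-2}e^{-u}\,\E e^U\le4/j.
\]
A correct vote requires at least half of the neighbors to have the label of $X$. Hence $1-\err_n\le8/j$, and $n\to\infty$ with $j$.

(iii) Let $E_a$ be the set of $x$ such that $\mu(B(x,1/a))\ge1/a$ and $1/a\le f\le a$ on $B(x,1/a)$. Every $x$ lies in $E_a$ for some $a$ if the first condition is replaced by $\mu(B(x,1/a))\ge\delta$ with $\delta$ small. We make this replacement, choosing first $a$ and then $\delta$, so that $\lambda(E_a^c)$ is as small as we wish. Let $x\in E_a$ and $ae^{-u}<\delta$. The ball around $x$ of $\mu$-mass $ae^{-u}$ has radius at most $1/a$, so it contains the ball of $\lambda$-mass $e^{-u}$. Comparing densities gives
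\[
\bar\nu^\lambda_u(H)\le a^3\,\bar\nu^\mu_{u-\log a}(H)+\lambda(E_a^c)\qquad\text{for all Borel }H.
\]
Both claims follow, using $\lambda\ll\mu$ and $\mu(H)\le c\lambda(H)+\mu(f<1/c)$ for $c>0$.
\end{proof}

\subsection{Cylindrical approximation}\label{sec:cyl}
Choose $f_1,f_2,\ldots\in E^*$, orthonormal in $L^2(\mu)$, whose span contains a countable norming set. Such a sequence exists by the Gram--Schmidt procedure. Define
\[
\|x\|_d=\max\{f(x):f\in\operatorname{span}(f_1,\ldots,f_d),\ \|f\|_{E^*}\le1\}.
\]
Then $\|x\|_d\uparrow\|x\|$. The map $(f_1,\ldots,f_d)$ sends $\mu$ to the standard Gaussian measure $\gamma$ on $\R^d$, and identifies $\|\cdot\|_d$ with a norm on $\R^d$. Our estimates will be proved there, uniformly in $d$.

\section{Hessian estimates for the HJB equation}\label{sec:hessian}
\subsection{The equation and its mean Hessian}\label{sec:eq}
Let $\|\cdot\|$ be any norm on $\R^d$, with unit ball $K$. For $t\in\R$ put $r=e^{-t}$ and
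\[
v_t(x)=-\log\gamma(x+rK),\qquad
\psi_t(x)=\tfrac12|x|^2-v_t(x)=\log\int_{rK}e^{-\ip xz}\,\gamma(dz).
\]
Let $\pi_t$ be the law of $(X,Y)$, where $X\sim\gamma$ and $Y$ is drawn from $\gamma$ conditioned on $X+rK$. Let $\nu_t$ be the law of $Y$, and put $Z=Y-X$. Thus $\pi_t$ fixes the radius of the ball, whereas $\bar\pi_u$ fixes its mass. We often omit the index $t$. Differentiation gives
\[
w:=\nabla\psi=-\E[Z\mid X=x],\qquad \Sigma:=\nabla^2\psi=\Cov(Y\mid X=x),
\]
\[
m:=\nabla v=x-w=\E[Y\mid X=x],\qquad R:=\nabla^2v=I-\Sigma.
\]
By (F4), $0\preceq R\preceq I$. The function $v$ is even, and $\|w\|\le r$.

Differentiating $e^{-v_t(x)}=(2\pi)^{-d/2}\int_Kr^de^{-|x+r\zeta|^2/2}d\zeta$ in $t$ gives $\dot v=d-\E[\ip Y{Y-x}\mid X=x]$. This is the HJB equation
\begin{equation}\label{eq:HJB}
\dot v=\Delta v+\ip x{\nabla v}-|\nabla v|^2
=\Delta v+\inf_{a\in\R^d}\big\{\ip{x+2a}{\nabla v}+|a|^2\big\}.
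\end{equation}
The spatial derivatives of $\psi$ are, up to sign, cumulants of the bounded variable $Z$. They are therefore bounded, locally uniformly in $t$. Together with \eqref{eq:HJB}, this justifies the differentiations and integrations by parts below.

Define
\[
V(t)=\E v_t(X),\qquad J=V',\qquad M=\E R(X),\qquad A=I-M,\qquad G=M-M^2,
\]
\[
D=I-\E YY^\top,\qquad F=\Tr(3M^2-2M^3),\qquad \xi(x)=m(x)-Mx.
\]
The number $F$ is a smoothed rank of $M$, and $\hs M^2\le F\le3\Tr M$.

\begin{theorem}\label{th:hessian}
There is an absolute constant $C$ such that, for every $d$, every norm and every $t$:
\begin{enumerate}[label=(\roman*)]
\item $\E\xi\xi^\top\preceq\frac13G$ and $\frac23G\preceq D\preceq G$. Moreover, $I-\E ww^\top=M+D$, $\ J=\Tr M+\Tr D$, and
\[
\Var v(X)\le\E|m|^2\le\Tr M\le J\le2\Tr M.
\]
\item $\hs{M'}^2\le J'$ and $\Var\dot v(X)\le J'$. In particular, $V$ is convex.
\item $|J-F|\le6J'$.
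\item $(\Tr D)'\le-\Tr D+CJ'$.
\end{enumerate}
\end{theorem}

\begin{remark}
For the norms $\|\cdot\|_d$, each diagonal entry of $M_t$ tends to one as $t\to\infty$, uniformly in $d$. At fixed $t$, however, $\Tr M_t$ stays bounded as $d\to\infty$ (Lemma \ref{lem:limit}). Like the Galerkin projections in \cite{source}, the mean Hessians thus approach the identity strongly but not in norm. For an exact projection we would have $G=0$. By (i), $G$ measures how far the covariance of a neighbor is from that of an input.
\end{remark}

\begin{proof}
Gaussian integration by parts gives $M=\E[m(X)X^\top]$. As $m$ is odd, its Hermite expansion is $m=Mx+\sum_{j\ge3}m^{(j)}$, and $\xi=\sum_{j\ge3}m^{(j)}$.

\paragraph{Proof of (i).}
We have $\E YY^\top=\E\Sigma+\E mm^\top$, so $D=M-\E mm^\top=G-\E\xi\xi^\top$. For $\theta\in\R^d$, (F2) gives
\[
|M\theta|^2+3\,\E\ip\xi\theta^2\le\E|\nabla\ip m\theta|^2=\E|R\theta|^2\le\ip{M\theta}\theta.
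\]
This proves the matrix inequalities. Also $I-\E ww^\top=2M-\E mm^\top=M+D$. Averaging \eqref{eq:HJB} gives
\begin{equation}\label{eq:J}
J=2\Tr M-\E|m|^2=d-\E|w|^2=\Tr M+\Tr D.
\end{equation}
The remaining claims follow from $0\preceq D\preceq M$ and the Gaussian Poincar\'e inequality.

\paragraph{Proof of (ii).}
Let $\mathcal L=x\cdot\nabla-\Delta$. The gradient of \eqref{eq:HJB} is
\begin{equation}\label{eq:mdot}
\dot m=\Delta m+m+Rx-2Rm=2Rw-(\mathcal L-1)m.
\end{equation}
By \eqref{eq:J}, $J'=2\,\E\ip w{\dot m}$. Since $w^{(j)}=-m^{(j)}$ for $j\ge3$, we obtain the identity
\begin{equation}\label{eq:B}
J'=4\,\E\ip{Rw}w+2\sum_{j\ge3}(j-1)\,\E|m^{(j)}|^2\ \ge\ 4\,\E\ip{Rw}w+4\,\E|\xi|^2.
\end{equation}
The term $(\mathcal L-1)m$ has no component of degree one, so $M'=2\,\E[Rw\,X^\top]$. Bessel's inequality and $R^2\preceq R$ give $\hs{M'}^2\le4\,\E|Rw|^2\le J'$. By (F2) and \eqref{eq:mdot},
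\[
\Var\dot v=\sum_{j\ge1}\frac{\E|\dot m^{(j)}|^2}{j+1}
\le\sum_{j\ge1}\frac{8\,\E|(Rw)^{(j)}|^2+2(j-1)^2\,\E|m^{(j)}|^2}{j+1}\le J'.
\]

\paragraph{Proof of (iii).}
We first show that
\begin{equation}\label{eq:S}
\tfrac16\Tr(MA^2)\le\E\ip{RAX}{AX}\le\tfrac12J'.
\end{equation}
The upper bound follows from $AX=w+\xi$ and \eqref{eq:B}.

For the lower bound we split the Gaussian into two halves. Let $\tilde v(y)=-\log\PP(y+X'/\sqrt2\in rK)$, where $X'\sim\gamma$. This is a function of the form $v_{t'}(\sqrt2y)$, so $\tilde R=\nabla^2\tilde v$ satisfies $0\preceq\tilde R\preceq2I$. Moreover,
\[
e^{-v(x)}=\pi^{-d/2}\int e^{-\tilde v(y)-|y-x|^2}\,dy.
\]
Given $X=x$, draw $\tilde Y$ with density proportional to this integrand. Then $R(x)=2I-4\Cov(\tilde Y\mid X=x)$. Apply both inequalities of (F3), together with $\frac12-\frac s4\le\frac1{2+s}\le\frac12-\frac s8$ for $s\in[0,2]$. This gives
\[
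\tfrac12\,\E[\tilde R(\tilde Y)\mid X]\preceq R(X)\preceq\E[\tilde R(\tilde Y)\mid X].
\]
Given $\tilde Y=y$, the density of $X$ is proportional to $e^{-\psi(x)-|y-x|^2}$. Its potential has Hessian at most $3I$, so $\Cov(X\mid\tilde Y)\succeq I/3$ by (F3). Hence
\[
\E\ip{RAX}{AX}\ge\tfrac12\,\E\ip{\tilde R(\tilde Y)AX}{AX}\ge\tfrac16\,\E\Tr(A\tilde R(\tilde Y)A)\ge\tfrac16\Tr(MA^2).
\]
This proves \eqref{eq:S}. By \eqref{eq:J}, $J-F=2\Tr(MA^2)-\E|\xi|^2$. Now (iii) follows from \eqref{eq:B} and \eqref{eq:S}.

\paragraph{Proof of (iv).}
On symmetric matrices, define the symmetric bilinear forms
\[
T(S,S')=\sum_{i,j,k,l}S_{ij}S'_{kl}\,\E\,\partial_{ijkl}v(X),\qquad T_0(S,S')=2\,\E\Tr(S\Sigma S'R).
\]
The form $T_0$ is positive semidefinite. Two Gaussian integrations by parts give
\begin{equation}\label{eq:T}
\E\ip{RSX}{S'X}=\Tr(SMS')+T(S,S').
\end{equation}
Given $X=x$, put $W=Y-m(x)$. The tensor $-\nabla^4v(x)$ is the fourth cumulant of $W$. Its contraction with $S\otimes S$ equals $\Var\ip{SW}W-2\Tr(S\Sigma S\Sigma)$. By the improved Poincar\'e inequality in (F4), this is at most $2\Tr(S\Sigma S)-2\Tr(S\Sigma S\Sigma)=2\Tr(S\Sigma SR)$. Thus $T+T_0$ is also positive semidefinite.

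From \eqref{eq:S}, \eqref{eq:T} and $0\preceq R,\Sigma\preceq I$ we get
\[
T(A,A)\le\tfrac12J',\qquad T_0(A,A)\le6J',\qquad T(M,M)\le\Tr G,\qquad T_0(M,M)\le2\Tr G.
\]
The Cauchy--Schwarz inequality for $T+T_0$ and for $T_0$ yields $|T(A,M)|\le C\sqrt{J'\Tr G}$. Also
\[
\E\ip{\Sigma MX}{MX}=\Tr(M^2A)-T(M,M)\le\Tr G+T_0(M,M)\le3\Tr G.
\]
Use $X=AX+MX$, $w=AX-\xi$ and $\E\ip\xi{MX}=0$ to write
\[
\tfrac12\Tr M'=\E\ip{Rw}X=\E\ip{Rw}{AX}+\big[\Tr G-\Tr(MA^2)\big]+T(A,M)+\E\ip{\Sigma\xi}{MX}.
\]
By Cauchy--Schwarz, \eqref{eq:B} and \eqref{eq:S}, the right side is at least $\Tr G-CJ'-C\sqrt{J'\Tr G}$. Hence $\Tr M'\ge\Tr G-CJ'$. Since $(\Tr D)'=J'-\Tr M'$ and $D\preceq G$, the claim follows.
\end{proof}

\subsection{Two consequences}
\begin{lemma}\label{lem:density}
The density $d\nu_t/d\gamma$ is log-concave and is bounded by $\exp(\frac32\Tr D)$.
\end{lemma}
\begin{proof}
The density is $e^{-\Phi(y)}=(2\pi)^{-d/2}\int_{rK}e^{-\psi(y+z)}dz$. The function $\Phi$ is even, and it is convex by Pr\'ekopa's theorem. Its Hessian is an average of $\Sigma$ minus a covariance matrix, so $\nabla^2\Phi\preceq I$. As $\nabla\Phi(0)=0$, it follows that $|\nabla\Phi(y)|^2\le\ip{\nabla\Phi(y)}y$.

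Integration by parts gives $\E\ip{\nabla\Phi(Y)}Y=d-\E|Y|^2=\Tr D$. By convexity and the logarithmic Sobolev inequality (F5),
\[
\max(-\Phi)=-\Phi(0)\le-\E\Phi(Y)+\Tr D\le\tfrac12\,\E|\nabla\Phi(Y)|^2+\Tr D\le\tfrac32\Tr D.\qedhere
\]
\end{proof}

The next lemma bounds $J$ by $F$ at a slightly smaller radius. It uses the device behind Pisier's estimate of the $K$-convexity constant \cite{pisier}.

\begin{lemma}\label{lem:lag}
If the integer $q\ge1$ satisfies $q^24^{-q}J(t)\le1$, then $J(t-\log(8q))\le32(1+F(t))$.
\end{lemma}
\begin{proof}
We have $B(x+\delta z,r)\supset B(x,r-\delta\|z\|)$. Taking masses and differentiating at $\delta=0$, for both $z$ and $-z$, gives
\begin{equation}\label{eq:grad}
|\ip{m_s(x)}z|\le e^s\|z\|\,\dot v_s(x)\qquad\text{for all }s,x,z.
\end{equation}
By (F6), there is a signed measure $\sigma$ on $[-\frac12,\frac12]$, of total variation at most $2q$, with $\int\rho^jd\sigma=\mathbf 1\{j=1\}$ for $0\le j\le q$. Put $\zeta=\int\mathcal P_\rho w_t\,\sigma(d\rho)$, where $\mathcal P_\rho$ is the Mehler operator. Then $\|\zeta(x)\|\le2qe^{-t}$ for all $x$. For $j>q$ we have $|\int\rho^jd\sigma|\le q2^{-q}$. Therefore
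\[
X=M_tX+\zeta(X)+\zeta'(X),\qquad \E|\zeta'|^2\le q^24^{-q}\,\E|\xi_t|^2\le1.
\]
Take $s=t-\log(8q)$. By Theorem \ref{th:hessian}(i) and \eqref{eq:grad},
\[
\tfrac12J(s)\le\Tr M_s=\E\ip{m_s}X\le\sqrt{J(s)}\,(\hs{M_t}+1)+\tfrac14J(s).
\]
Thus $J(s)\le16(\hs{M_t}+1)^2\le32(1+F(t))$.
\end{proof}

\subsection{Passing to infinite dimensions}
Write $V_d,J_d,F_d$ for the quantities attached to $\|\cdot\|_d$. Write $\bar\pi_{u,d}$ for the fixed-mass law on $E\times E$ defined with $\mu$ and $\|\cdot\|_d$. When working on $E$, put $V(t)=-\E\log\mu(B(X,e^{-t}))$.

\begin{lemma}\label{lem:limit}
\begin{enumerate}[label=(\roman*),nosep]
\item The function $V$ is finite and convex, $V_d\uparrow V$ locally uniformly, and
\begin{equation}\label{eq:compare}
\phi(e^{-t})\le V(t)\le2\phi(e^{-t}/2).
\end{equation}
\item Let $J$ be the right derivative of $V$. Then $J_d\to J$ outside a countable set, and $J(t)\to\infty$ as $t\to\infty$. On any compact interval, for all large $d$,
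\begin{equation}\label{eq:shift}
J(t-1)-1\le J_d(t)\le J(t+1)+1.
\end{equation}
\item $\bar\pi_{u,d}\to\bar\pi_u$ in total variation, uniformly for bounded $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The cylindrical balls decrease to $B(x,r)$, so $V_d\uparrow V$. The lower bound in \eqref{eq:compare} is Anderson's inequality. For the upper bound, work in $\R^d$. By (F5), we can couple $X\sim\gamma$ with a variable $X'$ distributed as $\gamma$ conditioned on $\frac r2K$, so that $\E|X-X'|^2\le2\phi(r/2)$. Since $X+rK\supset X-X'+\frac r2K$, (F1) gives $v_t(X)\le\frac12|X-X'|^2+\phi(r/2)$. Hence $V_d(t)\le2\phi(r/2)$. A finite pointwise limit of convex functions is convex, and the convergence is locally uniform.

(ii) Convergence of the derivatives and \eqref{eq:shift} follow from (i) and convexity. By Theorem \ref{th:hessian}(i),
\begin{equation}\label{eq:coordinates}
J_d=\sum_{i\le d}(1-\E w_i^2),\qquad 0\le1-\E w_i^2\le2M_{ii},\qquad |w_i|\le e^{-t}\|f_i\|_{E^*}.
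\end{equation}
Keeping the first $N$ terms shows that $\liminf_{t\to\infty}J(t)\ge N$ for every $N$.

(iii) For fixed $x$ and $X'\sim\mu$, the distribution functions of $\|X'-x\|_d$ converge to the continuous distribution function of $\|X'-x\|$. The convergence is therefore uniform. So the cylindrical versions $\omega_d$ of $\omega=\omega_\mu$ converge to it pointwise. Since $\omega$ is uniform under $\mu\otimes\mu$, the $L^1$ distance between the two densities is at most $e^u[(\mu\otimes\mu)(|\omega_d-\omega|>\delta)+2\delta]$, for every $\delta>0$.
\end{proof}

The number $\dim_\mu(e^{-t})$ is the mean of the nondecreasing function $J$ over $[t-\log2,t]$. Hence \eqref{eq:D} is equivalent to
\begin{equation}\label{eq:DJ}
\sup_{t\ge0}\,[J(t+1)-J(t)]<\infty.
\end{equation}

\section{Nearest neighbors can learn under condition (D)}\label{sec:positive}

\begin{theorem}\label{th:positive}
Suppose that \eqref{eq:D} holds. Then $k$-NN is consistent for $\mu$, and for every admissible $\lambda$.
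\end{theorem}

The theorem follows from a dimension-free statement in the setting of Section \ref{sec:eq}.

\begin{proposition}\label{prop:stable}
For all $C_0,\eps>0$ there are $C_\eps,J_\eps$ with the following property. Consider any norm on any $\R^d$, and let $t_*\ge1$ satisfy
\[
J(0)\le C_0,\qquad \sup_{0\le t\le t_*}[J(t+1)-J(t)]\le C_0,\qquad J(t_*)\ge J_\eps.
\]
Then, for $u=V(t_*)$, we have $\bar\nu_u(H)\le C_\eps\gamma(H)+\eps$ for every Borel $H\subset\R^d$.
\end{proposition}
\begin{proof}
In this proof $C$ depends only on $C_0$. Put $\mathcal I=[t_*-1,t_*+1]$.

\paragraph{Approximating $M$ by a projection.}
Theorem \ref{th:hessian}(iv) gives
\[
\Tr D_t\le J(0)+C\int_0^te^{s-t}J'(s)\,ds\le C,\qquad t\in\mathcal I.
\]
Hence also $\Tr G_t\le C$ on $\mathcal I$. Let $P$ be the spectral projection of $M_{t_*}$ for the interval $[\frac12,1]$, and let $N$ be its rank. The trace norm of $M_{t_*}-P$ is at most $2\Tr G_{t_*}$. Since $\int_{\mathcal I}\sqrt{J'}\le C$, parts (i) and (ii) of Theorem \ref{th:hessian} give
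\[
|J(t)-N|\le C,\qquad \hs{M_t-P}\le C,\qquad t\in\mathcal I.
\]
We may therefore assume that $N$ is as large as needed, by our choice of $J_\eps$.

Under $\pi_t$ we have $\E ZZ^\top=2A_t-D_t$. Moreover, $\Tr(PA_t)+\Tr((I-P)M_t)=\Tr G_t+\hs{M_t-P}^2$. It follows that $\E|PZ|^2\le C$. The density of $(X,Z)$ is proportional to
\begin{equation}\label{eq:joint}
e^{-\psi_t(x)-|x+z|^2/2}\,\mathbf 1\{\|z\|\le e^{-t}\}.
\end{equation}
Consequently $\E[X\mid Z]=-Z-\E[w\mid Z]$, and $\Cov(X\mid Z)\preceq I$ by (F3). Jensen's inequality gives $\E|Pw|^2\le\E|PZ|^2$. Thus, for $t\in\mathcal I$,
\begin{equation}\label{eq:PZ}
\E|PZ|^2\le C,\qquad \E|\ip{PX}Z|\le2\,\E|PZ|^2+(\E|PZ|^2)^{1/2}\le C.
\end{equation}

\paragraph{Approximating $v$ by a quadratic.}
Set $Q(x)=\frac12(|Px|^2-N)$ and $h_t=v_t-V(t)-Q$. The Gaussian Poincar\'e inequality gives
\[
\E h_{t_*}^2\le\hs{M_{t_*}-P}^2+\E|\xi_{t_*}|^2\le C.
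\]
Theorem \ref{th:hessian}(ii) gives $\E\sup_{t\in\mathcal I}|h_t-h_{t_*}|\le\int_{\mathcal I}\sqrt{J'}\le C$. Also $\E Q^2=N/2$. So there is $a=a(C_0,\eps)\ge1$ such that
\[
\mathcal G=\Big\{x:\sup_{t\in\mathcal I}|h_t(x)|\le a,\ |Q(x)|\le a\sqrt N\Big\}
\]
has $\gamma(\mathcal G^c)\le\eps/2$.

For integers $|j|\le a\sqrt N+1$, define $t_j$ by $V(t_j)=u-j-a-1$. For large $N$ we have $J\ge N/2$ on $\mathcal I$, so these times exist and lie in $\mathcal I$. If $x\in\mathcal G$ and $\lfloor Q(x)\rfloor=j$, then $u-2a-1\le v_{t_j}(x)\le u$. The ball $B(x,e^{-t_j})$ then contains the ball of mass $e^{-u}$ around $x$, and its own mass is at most $e^{2a+1-u}$. Therefore
\begin{equation}\label{eq:dominate}
\mathbf 1_{\mathcal G}(x)\,\bar\pi_u(dx,dy)\le e^{2a+1}\sum_j\mathbf 1\{\lfloor Q(x)\rfloor=j\}\,\pi_{t_j}(dx,dy).
\end{equation}

\paragraph{Pairs on which $Q$ changes little.}
Fix $b\ge1$. By Lemma \ref{lem:density},
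\begin{equation}\label{eq:good}
\sum_j\pi_{t_j}\big(Y\in H,\ \lfloor Q(X)\rfloor=j,\ |Q(Y)-Q(X)|\le b\big)
\le C\sum_j\gamma\big(H\cap\{|Q-j|\le b+1\}\big)\le Cb\,\gamma(H).
\end{equation}

\paragraph{The remaining pairs.}
Write $PX=\rho\theta$, with $\rho\ge0$ and $|\theta|=1$. For large $N$, the event $\lfloor Q(X)\rfloor=j$ confines $\rho$ to a subinterval of $[\frac12\sqrt N+1,2\sqrt N]$ of length at most $2/\sqrt N$. On this event,
\[
|Q(Y)-Q(X)|\le\Xi:=2\sqrt N\,|\ip\theta Z|+\tfrac12|PZ|^2.
\]
The variable $\Xi$ is a function of $(\theta,Z)$ alone.

Let $g$ be the conditional density of $\rho$ given $(\theta,(I-P)X,Z)$ under $\pi_t$. By \eqref{eq:joint} in polar coordinates,
\[
(\log g)''(\rho)\ge-(N-1)/\rho^2-2\ge-6\qquad\text{for }\rho\ge\tfrac12\sqrt N.
\]
So $g(\rho+s)+g(\rho-s)\ge2e^{-3}g(\rho)$ for $0\le s\le1$ and $\rho\ge\frac12\sqrt N+1$. Integrating in $s$ shows that $g\le e^3$ in this range. Hence
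\[
\pi_t(\lfloor Q(X)\rfloor=j,\ \Xi>b)\le CN^{-1/2}\,\pi_t(\Xi>b).
\]
Chebyshev's inequality gives $\PP(\rho<\frac12\sqrt N)\le4/N$. Outside this event, $\Xi\le4|\ip{PX}Z|+|PZ|^2$. By \eqref{eq:PZ}, $\pi_t(\Xi>b)\le4/N+C/b$ for $t\in\mathcal I$. There are at most $5a\sqrt N$ values of $j$, so
\begin{equation}\label{eq:bad}
\sum_j\pi_{t_j}\big(\lfloor Q(X)\rfloor=j,\ |Q(Y)-Q(X)|>b\big)\le Ca\,(N^{-1}+b^{-1}).
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:dominate}, \eqref{eq:good} and \eqref{eq:bad},
\[
\bar\nu_u(H)\le\eps/2+Ce^{2a+1}\big[b\,\gamma(H)+a(N^{-1}+b^{-1})\big].
\]
It remains to choose $b$ and $J_\eps$ large, depending only on $C_0$ and $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:positive}]
Fix $\eps>0$ and a large $u$. The solutions $t_{*,d}$ of $V_d(t)=u$ converge to the solution of $V(t)=u$, which tends to infinity with $u$. By \eqref{eq:DJ} and Lemma \ref{lem:limit}(ii), Proposition \ref{prop:stable} applies for all large $d$, with $C_0$ independent of $u$ and $d$. Its conclusion says that the density $p_d$ of the neighbor satisfies $\int(p_d-C_\eps)^+d\mu\le\eps$. This inequality passes to the limit by Lemma \ref{lem:limit}(iii). Thus $\mu$ is stable, and Lemma \ref{lem:reduction} applies.
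\end{proof}

\section{Nearest neighbors fail without condition (D)}\label{sec:negative}

\begin{theorem}\label{th:negative}
Let Assumption \ref{ass:growth} hold, and suppose that \eqref{eq:D} fails. Let the input law be $\mu$, or any admissible $\lambda$. Then a generic Borel set $\Gamma$ has the following property: for $\eta=\mathbf 1_\Gamma$ and every nondecreasing sequence $k_n=o(n)$,
\[
\limsup_{n\to\infty}\err_n=1.
\]
Moreover, \eqref{eq:D} fails whenever $\limsup_{r\downarrow0}\phi(r)/\log^2(1/r)=\infty$.
\end{theorem}

\begin{remark}
The Bayes error is zero here, and constant sequences $k_n$ are allowed. Together with Theorem \ref{th:positive}, this shows that under Assumption \ref{ass:growth} the $k$-NN rule is consistent if and only if \eqref{eq:D} holds.
\end{remark}

We again start in the setting of Section \ref{sec:eq}. In the absence of hubs, the smoothed rank $F$ moves much more slowly than $J$.

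\begin{proposition}\label{prop:slow}
Let $0<\eps\le1$ and $\Lambda=36/\eps^2$. Consider any norm on any $\R^d$, and times $a<b$ with $J(a)\ge4\Lambda^2$. Suppose that
\begin{equation}\label{eq:nohub}
\gamma(H)+\bar\nu_u(H^c)\ge\eps\qquad\text{for all Borel }H\text{ and all }0<u\le V(b+1).
\end{equation}
Then, with $C_\eps$ depending only on $\eps$,
\begin{equation}\label{eq:slow}
|F(b)-F(a)|\le C_\eps\sqrt{(b+1-a)\,[J(b+1)-J(a)]}+18\Lambda\sqrt{J(b+1)}\,\log\frac{J(b+1)}{J(a)}.
\end{equation}
\end{proposition}
\begin{proof}
We use time windows that are longer than the fluctuations of the random radius.

\paragraph{Choice of windows.}
For each $s\ge a$ there is $s'\in(s,s+1]$ such that
\begin{equation}\label{eq:window}
V(s')-V(s)=\Lambda\sqrt{J(s')}.
\end{equation}
Otherwise $y=V-V(s)$ would satisfy $y<\Lambda\sqrt{y'}$, that is, $(1/y)'<-\Lambda^{-2}$, on $(s,s+1]$. Since $y(s+\frac12)\ge2\Lambda^2$, this would force $1/y(s+1)<0$. Each window raises $V$ by at least $\Lambda$. So finitely many consecutive windows cover $[a,b]$, and they lie in $[a,b+1]$.

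Fix one window. Put $\ell=V(s')-V(s)$ and $\delta=\int_s^{s'}\sqrt{J'}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:delta}
\delta^2\le\int_s^{s'}J\cdot\int_s^{s'}\frac{J'}J=\ell\log\frac{J(s')}{J(s)}\le\ell\sqrt{J(s')}=\frac{\ell^2}\Lambda.
\end{equation}
The difference $G_t-G_s$ is the symmetric part of $(I-M_t-M_s)(M_t-M_s)$, whose first factor is a contraction. Hence $\hs{G_t-G_s}\le\hs{M_t-M_s}\le\delta$ on the window, by Theorem \ref{th:hessian}(ii).

\paragraph{A quadratic test.}
Put $g=\hs{G_s}$, and suppose that $g>2\delta$. Define
\[
\chi(y)=\Tr G_s-\ip{G_sy}y,\qquad H=\{\chi\ge g^2/6\}.
\]
Under $\gamma$, the statistic $\chi$ has mean zero and variance $2g^2$. For $t\in[s,s']$, its mean under $\nu_t$ is
\[
\Tr(G_sD_t)\ge\tfrac23\Tr(G_sG_t)\ge\tfrac23g(g-\delta)\ge g^2/3.
\]
By Lemma \ref{lem:density} and (F4), its variance under $\nu_t$ is at most $4\,\E|G_sY|^2\le4g^2$. Chebyshev's inequality gives
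\[
\gamma(H)\le72/g^2,\qquad \nu_t(H^c)\le144/g^2\quad(s\le t\le s').
\]

\paragraph{From fixed radius to fixed mass.}
For each $x$, change variables by $u=v_t(x)$. Conditional probabilities are at most one, so moving the endpoints of integration costs at most the length of the move. Thus
\begin{align*}
\int_{V(s)}^{V(s')}\bar\nu_u(H^c)\,du
&\le\E\int_s^{s'}\gamma\big(H^c\mid B(X,e^{-t})\big)\,\dot v_t(X)\,dt+\E|v_s-V(s)|+\E|v_{s'}-V(s')|\\
&\le\int_s^{s'}\nu_t(H^c)J(t)\,dt+\delta+2\sqrt{J(s')}.
\end{align*}
The second line uses the two variance bounds of Theorem \ref{th:hessian}. Divide by $\ell$, and use \eqref{eq:nohub}, \eqref{eq:window} and \eqref{eq:delta}. We obtain
\[
\eps\le216/g^2+3/\sqrt\Lambda=216/g^2+\eps/2.
\]
So either $g\le2\delta$ or $g\le\sqrt{432/\eps}$. In both cases, $\hs{G_t}\le\sqrt{432/\eps}+3\delta$ throughout the window.

\paragraph{Summing over windows.}
Since $F'=6\Tr(GM')$, we have
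\[
\int_s^{s'}|F'|\le6\sqrt{432/\eps}\;\delta+18\delta^2.
\]
Sum the terms $\delta$ by Cauchy--Schwarz on $[a,b+1]$. For the terms $\delta^2$, use $\delta^2\le\Lambda\sqrt{J(b+1)}\log(J(s')/J(s))$ from \eqref{eq:delta}; the logarithms telescope. This gives \eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:negative}]
If \eqref{eq:D} holds, then $J(t)=O(t)$ and $V(t)=O(t^2)$ by \eqref{eq:DJ}. So \eqref{eq:compare} proves the last assertion.

For the main assertion, suppose that $\mu$ does not have hubs. By Lemma \ref{lem:reduction}, it suffices to deduce \eqref{eq:DJ}. By Lemma \ref{lem:limit}(iii), there is $\eps\in(0,1]$ such that, for each $b$, condition \eqref{eq:nohub} holds for $\|\cdot\|_d$ for all large $d$. Below, constants may depend on $\mu$ and $\eps$, but not on $d$, $t$ or $i$.

\paragraph{Polynomial growth of $J$.}
By \eqref{eq:compare} and Assumption \ref{ass:growth},
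\[
\max\{J_d(t),J(t)\}\le V(t+1)\le\exp(Ct^\alpha),\qquad t\ge1.
\]
Fix $a\ge1$ with $J(a-1)\ge4\Lambda^2+1$. For each $t>a$ and all large $d$, inequality \eqref{eq:slow} and $F_d(a)\le3J_d(a)$ give
\[
F_d(t)\le Ct^\alpha\sqrt{J_d(t+1)}.
\]
Apply Lemma \ref{lem:lag} with $q=\lceil C't^\alpha\rceil$ and $C'$ large, and then apply \eqref{eq:shift}. After shifting $t$, we obtain
\[
J\big(t-(\alpha+1)\log t\big)\le Ct^\alpha\sqrt{J(t)}\qquad\text{for all large }t.
\]
Iterate this inequality $j=\lceil\alpha\log_2t\rceil$ times, starting from the time $2t$. The total decrease in time is $O(\log^2t)$, which is less than $t$. Since $J$ is nondecreasing,
\begin{equation}\label{eq:poly}
J(t)\le(Ct^\alpha)^2\,J(2t)^{2^{-j}}\le Ct^{2\alpha}.
\end{equation}

\paragraph{Bounded increments of $J$.}
Put $s_i=s_0+200i$. Choose $s_0\ge1$ so that $J(s_0)>(600\Lambda)^2$ and $J_d(s_i)\to J(s_i)$ for every $i\ge0$. Fix $i\ge1$ and a large $d$, and write $S=J_d(s_{i+3})-J_d(s_{i-1})$.

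For $a\in[s_{i-1},s_i]$ and $b\in[s_{i+1},s_{i+2}]$, Theorem \ref{th:hessian}(iii) gives
\[
J_d(s_{i+1})-J_d(s_i)\le J_d(b)-J_d(a)\le6J_d'(a)+6J_d'(b)+|F_d(b)-F_d(a)|.
\]
Bound the last term by \eqref{eq:slow}, using $\sqrt y\,\log(y/x)\le(y-x)/\sqrt x$ for $y\ge x>0$. Then average over $a$ and $b$. The result is
\[
J_d(s_{i+1})-J_d(s_i)\le\frac6{200}S+C\sqrt S+\frac{18}{600}S\le\frac S8+C.
\]
Let $d\to\infty$. The increments $\iota_i=J(s_{i+1})-J(s_i)$ satisfy
\[
\iota_i\le\tfrac12\max\{\iota_{i-1},\iota_i,\iota_{i+1},\iota_{i+2}\}+C,\qquad i\ge1.
\]
For $0.9<\theta<1$, the number $\Theta=\sup_{i\ge0}\theta^i\iota_i$ is finite by \eqref{eq:poly}. It satisfies $\Theta\le\iota_0+\Theta/(2\theta^2)+C$, so $\Theta\le3(\iota_0+C)$. Letting $\theta\uparrow1$ shows that the increments $\iota_i$ are bounded. This proves \eqref{eq:DJ}.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Fractional Brownian motion and diffusions}
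We verify Example \ref{ex:rough}. For fractional Brownian motion, $\phi(r)\asymp r^{-1/h}$ in $L^1$, and $\phi(r)\asymp r^{-1/(h-\beta)}$ in the $\beta$-H\"older norm \cite{lishao,ls}. For every intermediate norm, $\phi$ therefore lies between two positive powers of $1/r$, and Theorem \ref{th:negative} applies.

By the formulas of Girsanov and It\^o, the law of the diffusion has density
\[
f(x)=\exp\Big(\int_0^{x(1)}b(y)\,dy-\frac12\int_0^1(b'+b^2)(x(s))\,ds\Big)
\]
with respect to Wiener measure. This density is positive and continuous in the uniform norm, so the law is admissible.

\subsection{The periodic squared-exponential field}
We verify Example \ref{ex:smooth}, taking $E=C(\mathbb T^{\mathsf d})$ when $p=\infty$. Write $X=\sum_i\sigma_ig_i\varphi_i$, where the $g_i$ are independent standard normal variables, $(\varphi_i)$ is the real trigonometric basis, and $\sigma_i$ is nonincreasing. The variances $\sigma_i^2$ are products of $\mathsf d$ modified Bessel functions $I_j(\kappa)$. Their power series give
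\[
I_j(\kappa)\ge\frac{(\kappa/2)^j}{j!},\qquad \frac{I_{j+1}(\kappa)}{I_j(\kappa)}\le\frac\kappa{2j+2}.
\]
In Section \ref{sec:cyl} take $f_i=\ip\cdot{\varphi_i}_{L^2}/\sigma_i$. The span of these functionals is norming by Fej\'er's theorem. We have $\|f_i\|_{E^*}\le C/\sigma_i$, and the coordinate vectors of $\R^d$ satisfy $\|e_i\|_d\le C\sigma_i$.

\paragraph{The circle.}
Here $\sigma_{i+2}\le Ci^{-1/2}\sigma_i$. Let $r=e^{-t}$ be small, let $N(t)=\#\{i:\sigma_i\ge r\}$, and take $d\ge N(t)$. By Cauchy--Schwarz, $\E m_i^2\le1$ and \eqref{eq:grad},
\[
M_{ii}=\E[m_iX_i]\le3^{1/4}(\E|m_i|)^{1/2}\le C\sqrt{J_d\,\sigma_i/r}.
\]
So \eqref{eq:coordinates} gives
\[
N-C\sum_{i\le N}\frac{r^2}{\sigma_i^2}\le J_d\le N+\sum_{i>N}\min\Big\{1,\ C\sqrt{J_d\,\sigma_i/r}\Big\}.
\]
The sum on the left is bounded. The inequality on the right first gives $J_d\le N+C\sqrt{J_d}$, so $J_d\le CN$. Since $\sigma_{N+5}\le Cr/N$, the sum on the right is then bounded too. Thus $|J_d(t)-N(t)|\le C$. As $N(t+1)-N(t)$ is bounded, \eqref{eq:DJ} holds, and Theorem \ref{th:positive} applies.

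\paragraph{Higher-dimensional tori.}
At least $c(t/\log t)^{\mathsf d}$ indices satisfy $\sigma_i\ge e^{-t/2}$. Since $\mu(B(0,r))\le\prod_i\min\{1,Cr/\sigma_i\}$, we get $\phi(e^{-t})\ge ct(t/\log t)^{\mathsf d}$. This is not $O(t^2)$ when $\mathsf d\ge2$.

For the upper bound, note that $\sum_i\sqrt{\sigma_i}<\infty$. So $\|X\|\le r$ whenever $|g_i|\le cr/\sqrt{\sigma_i}$ for all $i$. The bound $-\log\PP(|g_1|\le a)\le C/a$ gives $\phi(r)\le C/r$. Hence Theorem \ref{th:negative} applies.

\subsection{Diagonal measures on $c_0$}\label{sec:c0}
Let $X=(\sigma_ig_i)_{i\ge1}$, with the supremum norm. Balls are products, so $J(t)=\sum_iJ_\circ(t+\log\sigma_i)$. Here $J_\circ$ is the function $J$ for the absolute value on $\R$, and it increases from $0$ to $1$.

If $\sigma_i=e^{-i}$, then $J(t+1)-J(t)=J_\circ(t)\le1$ and $\phi(e^{-t})\asymp t^2$. So $k$-NN is consistent, and the threshold $\log^2(1/r)$ in Theorem \ref{th:negative} is sharp.

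If instead the value $e^{-2^j}$ is repeated $j$ times for each $j$, then $J$ has unbounded increments, while $\phi(e^{-t})=O(t\log^2t)$. So $k$-NN is inconsistent, although $\phi$ is smaller than in the first case.

\appendix
\section{Appendix}
\subsection{Notation}
We write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product, $\hs\cdot$ for the Hilbert--Schmidt norm, and $\preceq$ for the order on symmetric matrices. Dots and primes on functions of $t$ denote derivatives in $t$. Inside expectations, functions of $x$ are evaluated at $X$. The letters $c,C$ denote positive constants whose values vary.

\subsection{Standard inequalities}
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Gaussian measures are log-concave. If $K\subset\R^d$ is symmetric and convex, then $e^{-|x|^2/2}\gamma(K)\le\gamma(x+K)\le\gamma(K)$. The upper bound is Anderson's inequality, and it also holds on $E$ \cite{bogachev}.

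\item Let $f^{(j)}$ be the component of $f$ in the Hermite space of degree $j$. The operator $\mathcal L=x\cdot\nabla-\Delta$ multiplies it by $j$. The Mehler operator $\mathcal P_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}X)$ multiplies it by $\rho^j$. Moreover, $\nabla f^{(j)}=(\nabla f)^{(j-1)}$ and $\E|\nabla f^{(j)}|^2=j\,\E|f^{(j)}|^2$ \cite{bogachev}.

\item Marginals of log-concave functions are log-concave (Pr\'ekopa). Let $W$ have density $e^{-\Phi}$, where $\Phi$ is smooth and $cI\preceq\nabla^2\Phi\preceq CI$. The inequalities of Cram\'er--Rao and Brascamp--Lieb \cite{bl} give
\[
\big(\E\nabla^2\Phi(W)\big)^{-1}\preceq\Cov W\preceq\E\big[(\nabla^2\Phi(W))^{-1}\big].
\]

\item Let $W$ have a log-concave density with respect to $\gamma$, and let $f$ be a polynomial. Then $\Var f(W)\le\E|\nabla f(W)|^2$ \cite{bl}. If also $\E\nabla f(W)=0$, then $\Var f(W)\le\frac12\E|\nabla f(W)|^2$ \cite{cfm}.

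\item Let $\nu=e^{-\Phi}\gamma$ be a probability measure, with relative entropy $\mathrm{KL}=-\int\Phi\,d\nu$. Talagrand's inequality states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}$. For smooth $\Phi$, Gross's logarithmic Sobolev inequality states that $\mathrm{KL}\le\frac12\int|\nabla\Phi|^2d\nu$. See \cite{bgl}.

\item Bernstein's inequality gives $|p'(0)|\le2q\max_{|\rho|\le1/2}|p(\rho)|$ for polynomials $p$ of degree at most $q$. By the Hahn--Banach and Riesz theorems, the functional $p\mapsto p'(0)$ on these polynomials is represented by a signed measure on $[-\frac12,\frac12]$ of total variation at most $2q$.
\end{enumerate}

\end{document}
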